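# One Coupling Suffices: A Short Proof of the FReD-VLA Denoising Bound for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can refine a coarse action proposal by adding noise to it and taking a few denoising steps. The FReD-VLA paper bounds the Wasserstein error after $N$ steps by $\Gamma_b\delta_F+B_b/N$, where $\delta_F$ is the error of the proposal. The bound assumes a Gaussian target whose covariance commutes with the metric, a proposal with finite second moment, an exact denoiser, and deterministic first-order steps on an angularly regular grid. The original proof solves the sampler in closed form and combines two transport estimates. In this paper, we prove the same bound, with the same assumptions and constants, from a single coupling. One covariance identity describes the sampler step and also supplies an exact target sample. In each rescaled coordinate, a step of angle $\Delta$ increases the distance to this sample by at most $\Delta^2/2$ times the sample's magnitude. Summing over the steps proves the bound. The proof uses no explicit denoiser, no optimal transport plan, and no triangle inequality for the Wasserstein distance.

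## 1 Introduction

Diffusion policies pay for each denoising step with a network evaluation. A robot with a tight latency limit can afford only a few steps. One remedy is to start from an approximate action and run only the last part of the reverse process. FReD-VLA (Anonymous, 2026) takes this approach with a proposal produced by flow matching.

The main theoretical result of that paper, its Proposition 1, says how many steps suffice in an idealized setting. The target is Gaussian, and its covariance shares an eigenbasis with the metric. The denoiser is exact, and the deterministic first-order sampler uses a grid with controlled angular steps. For any proposal with finite second moment, the output error is at most a fraction of the proposal error plus a term of order $1/N$.

The original proof passes through an auxiliary sampler that is initialized from the true target. It computes the denoiser, factors each update, and multiplies the factors to find this sampler's output law. It then compares that law separately with the target and with the actual output. A final estimate controls a product of cosines.

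We show that the auxiliary output law is unnecessary. After each mode is rescaled, a noised target sample has exactly the target distribution. A valid reference for the final output therefore exists before denoising begins. We hold this reference fixed and bound how far each step can move the sampler away from it.

This paper makes two contributions:

- We give a self-contained proof of Proposition 1 at full strength, based on one covariance identity and one single-step inequality. The whole proof is Appendices A.1 and A.2.
- Under the same assumptions, we obtain an error bound for every realization and every mode. It yields a Wasserstein bound of each order $1\le s<\infty$ for proposals with a finite $s$-th moment.

## 2 Related Work

### 2.1 Warm starts and coupling arguments

SDEdit (Meng et al., 2021) and Come-Closer-Diffuse-Faster (Chung et al., 2022) start reverse diffusion from a noised estimate. The latter explains the savings by contraction. Beyler and Bach (2025) prove Wasserstein bounds by coupling a sampler with the exact reverse process and following the error step by step. They treat targets of bounded support and their Gaussian smoothings. The closest work is Anonymous (2026), which contains the statement proved here and the only earlier proof of it that we know. That proof already adds the same noise to a proposal and a target sample, and it identifies the cosine factor in each step.

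We borrow the shared noise and the stepwise comparison. Our simplification comes from making the comparison in coordinates where the reference does not move.

### 2.2 Angular and conditional-mean views of DDIM

DDIM was introduced by Song et al. (2020) and coincides with first-order DPM-Solver++ (Lu et al., 2022). Salimans and Ho (2022, Appendix D) write the noisy state as a rotation of signal and noise. Heitz et al. (2023) obtain the DDIM update by blending the posterior means of signal and noise. Sabour et al. (2024, Theorem 3.1) show that equal arctangent steps are optimal in KL divergence for an isotropic Gaussian with exact initialization.

We combine these known views. A DDIM step is a regression of one rotated Gaussian on another, so its slope is the cosine of the angle between them.

### 2.3 Exact analysis for Gaussian targets

Pierret and Galerne (2024) solve the reverse dynamics for Gaussian data and compute exact Wasserstein errors. Hurault et al. (2026) derive small-step expansions of the discretization error. They also single out the rescaling that keeps the variance of one eigendirection constant.

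We apply this rescaling to all modes at once, purely as a device in the proof. The works in this section supply ideas, and none of their theorems is invoked below.

## 3 Method

### 3.1 Problem formulation

**Target and metric.** The target is $p_0=\mathcal N(\boldsymbol\mu,\Sigma)$ on $\mathbb R^n$. Errors are measured by $\|\mathbf e\|_Q^2=\mathbf e^\top Q\mathbf e$. For some orthogonal matrix $U$, assume

$$
\Sigma=U\operatorname{diag}(v_q)U^\top,\qquad Q=U\operatorname{diag}(w_q)U^\top,\qquad v_q,w_q>0. \tag{1}
$$

This covers the temporal metric $Q_\lambda=I_n/n+\lambda D^\top D/m$ of Anonymous (2026). There, $\lambda>0$, the difference operator $D$ has $m$ rows, and $U$ is assumed to diagonalize $D^\top D$.

Let $W_{s,Q}(P,P')$ be the infimum of $(\mathbb E\|\mathbf z-\mathbf z'\|_Q^s)^{1/s}$ over all couplings of $\mathbf z\sim P$ and $\mathbf z'\sim P'$. The proposal law $p_F$ is any distribution with finite second moment. Its error is $\delta_F=W_{2,Q}(p_F,p_0)$.

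**Sampler.** Let $\mathbf a\sim p_0$ and $\mathbf a_F\sim p_F$, and let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,I_n)$ be independent of the pair. For $r>0$, the exact denoiser is

$$
f^*(\mathbf y,r)=\mathbb E[\mathbf a\mid \mathbf a+r\boldsymbol\xi=\mathbf y],
$$

taken in its version that is continuous in $\mathbf y$. Fix $N\ge1$ and noise-to-signal ratios $r_b=r_0>\dots>r_N=0$. Deterministic DDIM started from the noised proposal is

$$
\mathbf y_0=\mathbf a_F+r_b\boldsymbol\xi,\qquad
\mathbf y_{j+1}=\frac{r_{j+1}}{r_j}\,\mathbf y_j+\Big(1-\frac{r_{j+1}}{r_j}\Big)f^*(\mathbf y_j,r_j). \tag{2}
$$

The state $\mathbf y_0$ is the output of FReD-VLA's Action Distribution Calibrator divided by its signal scale. We write $p^F_{b,N}$ for the law of $\mathbf y_N$.

**Grid.** Set $\vartheta_{j,q}=\arctan(r_j/\sqrt{v_q})$, $\vartheta_{b,q}=\vartheta_{0,q}$, and $\Delta\vartheta_{j,q}=\vartheta_{j,q}-\vartheta_{j+1,q}$. Angular regularity means that, for some $\kappa_b\ge1$,

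$$
N\sum_{j=0}^{N-1}(\Delta\vartheta_{j,q})^2\le\kappa_b\,\vartheta_{b,q}^2\qquad\text{for every } q. \tag{3}
$$

### 3.2 Theoretical analysis with a fixed reference

**Choosing the reference.** Center each mode at the target mean and multiply it by $\cos\vartheta_{j,q}$. The noised target then has the same law at every step $j$. We take its value at $j=0$ as the reference. The initial gap between the sampler and the reference is the proposal error, reduced by the factor $\cos\vartheta_{b,q}$.

**From one step to the final error.** In these coordinates, step $j$ multiplies the sampler's state by $\cos\Delta\vartheta_{j,q}$. This operation cannot enlarge the gap between two points. Applied to the reference, it causes a relative change of at most $(\Delta\vartheta_{j,q})^2/2$. Equation 3 bounds the sum of these changes. Appendix A turns this outline into a proof of the following statement.

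**Proposition 1** (Finite-budget bound; Anonymous, 2026)**.** *Let the Gaussian target and the metric satisfy Equation 1, and let $p_F$ have finite second moment. Run the exact-denoiser sampler of Equation 2 on a grid satisfying Equation 3. Then*

$$
W_{2,Q}(p^F_{b,N},p_0)\le\Gamma_b\delta_F+\frac{B_b}{N}, \tag{4}
$$

*where*

$$
\Gamma_b=\max_q\sqrt{\frac{v_q}{v_q+r_b^2}}=\max_q\cos\vartheta_{b,q},\qquad
B_b=\frac{\kappa_b}{2}\Big[\sum_q w_qv_q\vartheta_{b,q}^4\Big]^{1/2}.
$$

Suppose one $\kappa_b$ works for all the grids under consideration, and let $\epsilon>\Gamma_b\delta_F$. The right side of Equation 4 is at most $\epsilon$ whenever

$$
N\ge N_{\mathrm{cert}}(b,\epsilon)=\max\Big\{1,\Big\lceil\frac{B_b}{\epsilon-\Gamma_b\delta_F}\Big\rceil\Big\}. \tag{5}
$$

It is below $\delta_F$ whenever $B_b/N<(1-\Gamma_b)\delta_F$. These are the budget and the improvement criterion of the original paper.

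## 4 Comparison with the Original Proof

We consider two questions: **(Q1)** which parts of the original argument are removed, and **(Q2)** whether their removal weakens the result.

### 4.1 Which steps are removed?

Table 1 follows the original proof in order.

Table 1: Steps of the two proofs. Equation numbers in the left column refer to Anonymous (2026).

| Original proof | This proof |
|---|---|
| Compute the denoiser, derive the modal gain, and factor it (18, 20, 21) | Read the step from one covariance (Equation 7) |
| Multiply the gains into a closed form (22) | Not needed |
| Find the auxiliary output law and its distance to $p_0$ (23) | Not needed |
| Couple $p_F$ and $p_0$ optimally and propagate the difference (24) | Use any coupling, which enters as the initial gap |
| Apply the Wasserstein triangle inequality (25) | Apply the triangle inequality in $L^2$ |
| Bound a product of cosines and substitute (26, 27) | Sum one single-step inequality (Equation 9) |

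Both proofs rest on Gaussian regression, the cosine difference formula, and $1-\cos u\le u^2/2$. The original paper also notes that its Gaussian distance can be obtained from a second coupling. The saving here is that each of the two main steps serves two purposes. Equation 7 gives both the update rule and the reference sample. Equation 9 carries both the proposal error and the discretization error, so there are no separate transport estimates to combine.

### 4.2 Is anything lost?

The assumptions and constants are unchanged, and the case $N=1$ is included. Appendix A.3 shows that the same coupling recovers the sharper grid-specific estimate that precedes the proposition in the original paper. It also derives the bound for other Wasserstein orders.

## 5 Conclusion

We proved the FReD-VLA finite-budget bound by comparing the sampler with one fixed target sample. A covariance identity provides the sample and the update rule. A single-step inequality then gives the bound with its original constants.

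The result keeps the scope of the original. It concerns a Gaussian target with a commuting metric, an exact denoiser, and deterministic first-order steps on a regular grid. It makes no claim about learned denoisers or closed-loop task success.

## AI use statement

An AI model developed the proof and wrote this paper. The argument has not been checked by a proof assistant.

## A Single-coupling analysis of few-step refinement

The change of coordinates $\mathbf y\mapsto U^\top(\mathbf y-\boldsymbol\mu)$, with noise $U^\top\boldsymbol\xi$, preserves the form of Equation 2 and diagonalizes the metric. We may therefore assume $\boldsymbol\mu=\mathbf 0$ and $U=I_n$. Write $\mathbf v=(v_q)_q$ and $\boldsymbol\vartheta_j=(\vartheta_{j,q})_q$. Products, scalar functions, absolute values, and inequalities of vectors are read coordinatewise.

### A.1 The first-order update as a regression

Take any coupling $(\mathbf a_F,\mathbf a)$ of $p_F$ and $p_0$, with $\boldsymbol\xi$ independent of the pair. Rescale the sampler and the noised target:

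$$
\mathbf x_j=\mathbf y_j\cos\boldsymbol\vartheta_j,\qquad
\mathbf t_j=(\mathbf a+r_j\boldsymbol\xi)\cos\boldsymbol\vartheta_j
=\mathbf a\cos\boldsymbol\vartheta_j+\sqrt{\mathbf v}\,\boldsymbol\xi\sin\boldsymbol\vartheta_j. \tag{6}
$$

The vectors $\mathbf a$ and $\sqrt{\mathbf v}\,\boldsymbol\xi$ are independent, and both have law $p_0$. Hence the $\mathbf t_j$ are centered and jointly Gaussian, with

$$
\operatorname{Cov}(\mathbf t_i,\mathbf t_j)=\operatorname{diag}\big(\mathbf v\cos(\boldsymbol\vartheta_i-\boldsymbol\vartheta_j)\big). \tag{7}
$$

In particular, $\mathbf t_0\sim p_0$. Also, $\mathbf t_{j+1}-\cos(\Delta\boldsymbol\vartheta_j)\,\mathbf t_j$ is uncorrelated with $\mathbf t_j$, and thus independent of it. So $\mathbb E[\mathbf t_{j+1}\mid\mathbf t_j=\mathbf x]=\cos(\Delta\boldsymbol\vartheta_j)\,\mathbf x$.

This regression is the sampler step. Indeed, conditioning the identity

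$$
\mathbf a+r_{j+1}\boldsymbol\xi=\frac{r_{j+1}}{r_j}(\mathbf a+r_j\boldsymbol\xi)+\Big(1-\frac{r_{j+1}}{r_j}\Big)\mathbf a
$$

shows that the update in Equation 2 is the map $\mathbf y\mapsto\mathbb E[\mathbf a+r_{j+1}\boldsymbol\xi\mid\mathbf a+r_j\boldsymbol\xi=\mathbf y]$. After the invertible rescaling in Equation 6, it becomes $\mathbf x\mapsto\mathbb E[\mathbf t_{j+1}\mid\mathbf t_j=\mathbf x]$. These identities between continuous maps hold at every input, since $\mathbf t_j$ has full support. Therefore

$$
\mathbf x_{j+1}=\cos(\Delta\boldsymbol\vartheta_j)\,\mathbf x_j. \tag{8}
$$

### A.2 Proof of Proposition 1

Compare every iterate with $\mathbf t_0$. Equation 8, together with $|\cos u|\le1$ and $0\le1-\cos u\le u^2/2$, gives

$$
\begin{aligned}
|\mathbf x_{j+1}-\mathbf t_0|
&=\big|\cos(\Delta\boldsymbol\vartheta_j)(\mathbf x_j-\mathbf t_0)-(1-\cos\Delta\boldsymbol\vartheta_j)\,\mathbf t_0\big|\\
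&\le|\mathbf x_j-\mathbf t_0|+\tfrac12(\Delta\boldsymbol\vartheta_j)^2\,|\mathbf t_0|.
\end{aligned} \tag{9}
$$

At the start the noise cancels, so $\mathbf x_0-\mathbf t_0=(\mathbf a_F-\mathbf a)\cos\boldsymbol\vartheta_0$. At the end $\boldsymbol\vartheta_N=\mathbf 0$, so $\mathbf x_N=\mathbf y_N$. Summing Equation 9 over $j$ and using Equation 3, we get, for every realization,

$$
|\mathbf y_N-\mathbf t_0|\le\Gamma_b\,|\mathbf a_F-\mathbf a|+\frac{\kappa_b}{2N}\,\boldsymbol\vartheta_0^2\,|\mathbf t_0|. \tag{10}
$$

Apply the norm $\mathbf e\mapsto(\mathbb E\sum_qw_qe_q^2)^{1/2}$, which is monotone in each $|e_q|$. The pair $(\mathbf y_N,\mathbf t_0)$ is a coupling of $p^F_{b,N}$ and $p_0$, and $\mathbb E\,t_{0,q}^2=v_q$. Hence

$$
W_{2,Q}(p^F_{b,N},p_0)\le\big(\mathbb E\|\mathbf y_N-\mathbf t_0\|_Q^2\big)^{1/2}
\le\Gamma_b\big(\mathbb E\|\mathbf a_F-\mathbf a\|_Q^2\big)^{1/2}+\frac{B_b}{N}.
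$$

Taking the infimum over the couplings $(\mathbf a_F,\mathbf a)$ proves Equation 4. $\square$

### A.3 Further consequences of the coupling

The proof above does not depend on this subsection.

**Grids without the regularity condition.** Equation 8 does not use Equation 3. With $\mathbf c=\prod_j\cos\Delta\boldsymbol\vartheta_j$, it gives

$$
\mathbf y_N-\mathbf t_0=\mathbf c\,(\mathbf a_F-\mathbf a)\cos\boldsymbol\vartheta_0-(1-\mathbf c)\,\mathbf t_0.
$$

Since $|\mathbf c|\le1$, the same norm and infimum yield

$$
W_{2,Q}(p^F_{b,N},p_0)\le\Gamma_b\delta_F+\Big[\sum_qw_qv_q(1-c_q)^2\Big]^{1/2}. \tag{11}
$$

This is Equation 12 of Anonymous (2026).

**Other Wasserstein orders.** Keep Equations 1–3. Let $1\le s<\infty$, and assume that $p_F$ has a finite $s$-th moment in place of a finite second moment. Put $M_s=\max\{1,(\mathbb E|g|^s)^{1/s}\}$, where $g\sim\mathcal N(0,1)$. Then

$$
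W_{s,Q}(p^F_{b,N},p_0)\le\Gamma_b\,W_{s,Q}(p_F,p_0)+\frac{M_sB_b}{N}. \tag{12}
$$

To prove this, write $\|\boldsymbol\vartheta_0^2\,\mathbf t_0\|_Q^2=\sum_q\beta_qg_q^2$, where $\beta_q=w_qv_q\vartheta_{b,q}^4$ and the $g_q$ are standard normal. We have

$$
\Big[\mathbb E\Big(\sum_q\beta_qg_q^2\Big)^{s/2}\Big]^{2/s}\le M_s^2\sum_q\beta_q,
$$

by Jensen's inequality for $s\le2$ and by the triangle inequality in $L^{s/2}$ for $s\ge2$. Applying the norm $(\mathbb E\|\cdot\|_Q^s)^{1/s}$ to Equation 10 and taking the infimum over couplings gives Equation 12. $\square$
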